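# Ties in the limit of the regression depth induced median: an arcsine law and a sharp condition for a limiting distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing limit theorems for the regression depth induced median describe its limit as the unique optimizer of a Gaussian criterion. This article asks how far the conditions on the design can be relaxed. The setting is a correctly specified median regression with i.i.d. observations and continuous errors whose conditional density at zero is positive.

For a four-point design with normal errors, the Gaussian criterion is almost surely optimal on a whole segment. The estimator picks a point of that segment by an independent arcsine law. We prove that a limiting distribution of this two-stage kind exists for every design not concentrated on a hyperplane, provided that the conditional error distribution function has an $L^1$ linearization with remainder $o(\|\beta\|^{3/2})$.

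The remainder cannot be relaxed to $O(\|\beta\|^{3/2})$. Every design that has a moment of order $3/2$ and produces ties under normal errors admits symmetric, positive, Hölder-$1/2$ conditional error densities for which the estimator is root-$n$ consistent but has no limiting distribution. Such designs exist exactly when there are at least three parameters.

**AMS Classification:** Primary 62G20; Secondary 62J05, 60F05.

**Key words and phrases:** regression depth, depth induced median, limiting distribution, discrete design, arcsine law.

## 1 Introduction

The regression depth (RD) of Rousseeuw and Hubert (1999) (RH99) ranks candidate fits in the model
$$y=w'\beta_0+e,\qquad w=(1,x')'\in\mathbb R^p,\quad p\ge2 .$$
Its maximizer $\beta_n^*$, the depth induced median, is a robust estimator of $\beta_0$.

The limiting distribution of $\beta_n^*$ was studied by He and Portnoy (1998) for $p=2$, and by Bai and He (1999) (BH99) and Zuo (2020) (Z20) for general $p$. Nolan (1999) and Massé (2002) treated the location counterpart. These works linearize the depth, pass to a Gaussian max–min criterion, and rely on the uniqueness of its optimizer.

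Z20 removed the design conditions of BH99 from the consistency theorem. The limit theorem there (Theorem 5.1, under conditions that include A1–A3) still excludes, in the present model, every design that puts mass on a hyperplane. Categorical covariates and replicated experiments are therefore left out. Two questions arise. Does the theorem extend to such designs? If not, is there a limiting distribution at all? Under the standing conditions S0 and S1 of Section 2, the answers are as follows.

(i) *The theorem does not extend.* Let $x$ be uniform on the vertices and the centroid of a triangle, and let the errors be normal. The optimizers of the Gaussian criterion almost surely form a segment. The position of the limit on this segment has the arcsine law and is independent of the criterion (Corollary 4.1).

(ii) *A limit exists for every design* if the remainder in the linearization S1, an $L^1$ form of A1 of Z20, is $o(\|\beta\|^{3/2})$ (Theorem 4.1). The design may be discrete, continuous, singular or mixed, and uniqueness is not assumed. Ties are broken by a second, independent Gaussian process.

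(iii) *This remainder is sharp.* For each design with a moment of order $3/2$ that has ties under normal errors, there is an error law with remainder $O(\|\beta\|^{3/2})$ and no limit (Theorem 5.1). Such designs exist for every $p\ge3$ and not for $p=2$.

Zuo (2019) showed that the sample and the population deepest fits need not be unique. The ties studied here are of another kind. In (i) and (ii) the population maximizer is unique, and all sample maximizers lie within $o_p(n^{-1/2})$ of one another.

Several ingredients are classical. Selecting among minimizers by the next term of an expansion is the principle of Anzellotti and Baldo (1993). The next term here is the $n^{-1/4}$ fluctuation of Kiefer (1967), and Hölder exponent $1/2$ is the usual point at which a bias competes with it. For quantiles this competition affects only a remainder, whereas here it decides the limit itself.

The main difficulty in (ii) is to show that ties of the Gaussian criterion are already present in the sample, to accuracy $o(n^{-1/4})$. Weak convergence does not give this. We prove it by applying Lindeberg's method to a Gibbs measure, following ideas of Chatterjee (2006), Carmona and Hu (2006) and Chernozhukov, Chetverikov and Kato (2014) (CCK14). Related Gaussian approximations for maximizers appear in Imaizumi and Otsu (2020) and Belloni, Fang and Shen (2024).

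Section 2 defines the first-order criterion and computes two examples. Section 3 collects preliminary results. Section 4 establishes the limiting distribution, and Section 5 constructs the error laws for which none exists. The Appendix proves the Lindeberg estimate.

## 2 Regression depth and its first-order limit

Let $(w_i,y_i)$, $i\le n$, be i.i.d. with law $P$. Write $P_n$ for the empirical measure and $E_n=\sqrt n(P_n-P)$.

**Definition 2.1** [RH99; Z20, Lemma 2.1] The regression depth of $\beta$ is
$$\mathrm{RD}(\beta;P)=\inf_{\|v\|=1}P\big((y-w'\beta)\,v'w\ge0\big).$$
Fix $\eta_n\ge0$ with $\eta_n=o(n^{-3/4})$, and let $\mathcal M_n$ be the set of $\beta$ whose sample depth is within $\eta_n$ of the maximum. By $\beta_n^*$ we mean any estimator that lies in the closed convex hull of $\mathcal M_n$ with probability tending to one.

This covers any single maximizer, as well as the average of all maximizers used in Z20.

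By equivariance we take $\beta_0=0$. Let $\mu$ be the law of $w$, called the *design*, and let $\mu[\cdot]$ denote integration over $w$. Let $F(\cdot\mid w)$ be the conditional distribution function of $y$, and put $m(w,t)=2F(t\mid w)-1$. We use three conditions.

**S0:** $x$ is not concentrated on a hyperplane, $F(\cdot\mid w)$ is continuous, and $F(0\mid w)=1/2$.

**S1:** For some function $a(w)>0$ with $\mu[a\|w\|]<\infty$,
$$R(\beta):=\mu\big[\,|m(w,w'\beta)-a(w)w'\beta|\,\big]=o(\|\beta\|)\quad\text{as }\beta\to0 .$$

**S2:** $R(\beta)=o(\|\beta\|^{3/2})$.

*Conditions S0 and S1 are assumed throughout.*

Put $\sigma_v(w)=\operatorname{sgn}(v'w)$, with $\operatorname{sgn}0=0$. Let $\mathcal S=\{\sigma_v:v\ne0\}$, let $\mathcal C$ be its convex hull, and let $\mathcal K$ be the closure of $\mathcal C$ in $L^2(\mu)$. The map
$$g(\psi)=\mu[a\psi w]\in\mathbb R^p$$
is affine and continuous on $\mathcal K$. Let $W$ be the centered Gaussian process on $\mathcal K$ with covariance $\mu[\psi\chi]$. By Lemma 3.1 below, $\mathcal K$ is compact and $W$ has continuous affine paths. Define
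$$H(s)=\max_{\psi\in\mathcal K}\{W(\psi)-s'g(\psi)\},\qquad \Theta=\arg\min_{s\in\mathbb R^p}H(s).$$
Taking $\psi=-\sigma_s$ gives
$$H(s)\ge c_0\|s\|-\sup|W|,\qquad c_0:=\min_{\|s\|=1}\mu[a|w's|]>0. \tag{1}$$
Thus $\Theta$ is nonempty, compact and convex.

**Definition 2.2** The pair $(\mu,a)$ *has ties* if $\Theta$ contains more than one point with positive probability. When $a$ is constant its value is irrelevant, and we say that *the design has ties*.

**Remarks 2.1**

(I) The function $a$ plays the role of twice the conditional density at zero. Suppose that $\mu[\|w\|^{3/2}]<\infty$ and that $e$ is independent of $w$, with a density that is positive at zero and Hölder there of some order greater than $1/2$. Then S1 and S2 hold by dominated convergence.

(II) We have
$$P\big((y-w'\beta)v'w\ge0\big)=\tfrac12+\tfrac12\mu(v'w=0)-\tfrac12\mu[\sigma_v\,m(w,w'\beta)].$$
So S1 implies A1 of Z20, while A2 of Z20 holds exactly when $\mu(v'w=0)=0$ for all $v\ne0$. In that case the limiting criterion of Z20 is $-H/2$.

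(III) On a finite set of points, $\sigma_v$ is the average of $\sigma_{v+u}$ and $\sigma_{v-u}$ for a small generic $u$. Only sign vectors without zeros then need to be considered.

**Example 2.1** (Triangle with centroid) Let $p=3$. Let $\mu$ be uniform on $w_0,\dots,w_3$, where $w_1,w_2,w_3$ are linearly independent and $w_0=(w_1+w_2+w_3)/3$. Let $a=2f_0$ be constant.

Halfplanes realize all vectors $\psi\in\{\pm1\}^4$ except $\pm(1,-1,-1,-1)$. We can write $W(\psi)=\frac{f_0}2\sum_j\psi_jM_j$ with independent $M_j\sim N(0,f_0^{-2})$. Then
$$H(s)=\frac{f_0}{2}\max_\psi\sum_{j=0}^3\psi_j(M_j-w_j's).$$
Put $\bar M=(M_1+M_2+M_3)/3$ and $\Delta=M_0-\bar M$, and suppose that $\Delta>0$.

The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ have average $\psi^\circ=(1,-\frac13,-\frac13,-\frac13)$. At $\psi^\circ$ the sum equals $\Delta$ for every $s$, so the maximum is at least $\Delta$. Equality forces the three sums to agree, which means that $w_j's=M_j+b$ for $j=1,2,3$ and some $b$.

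At such an $s$ the fourteen sums take the values $\pm\Delta$, $\pm(\Delta-2b)$ and $\pm(\Delta-4b)$. Their maximum is $\Delta$ exactly when $0\le b\le\Delta/2$. The case $\Delta<0$ is symmetric. Hence, almost surely, $\Theta$ is the nondegenerate segment
$$\Theta=\{s(t):0\le t\le1\},\qquad w_j's(t)=M_j+t\Delta/2\quad(j=1,2,3). \tag{2}$$
∎

**Example 2.2** (Full factorial designs) Let $p\ge3$, let $a$ be constant, and let $x$ be uniform on $\{-3,-1,1,3\}\times\{-1,0,1\}^{p-2}$. We show that this design has ties.

A *row* is a set of four points differing only in $x_1$. Consider the path $W^0(\psi)=\sum_x\psi(x)z(x_1)$, where $z=(-1,2,-2,1)$. Among the sign patterns that a halfspace induces on a row, the highest score is attained exactly by
$$\chi_1=(-,+,+,+),\qquad\chi_2=(+,+,-,-),\qquad\chi_3=(-,-,-,+).$$

One halfspace cannot combine $\chi_2$ with $\chi_1$ or $\chi_3$, since their orientations differ. Suppose that every row shows $\chi_1$ or $\chi_3$. The cut point in $x_1$ is affine in the other coordinates and lies in $(-3,-1)\cup(1,3)$. A three-term arithmetic progression in this set stays in one of the two intervals, so all rows agree. Thus $W^0$ has exactly three maximizing sign vectors, namely the $\chi_i(x_1)$.

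Up to a common positive factor, the vectors $g(\chi_i)$ are $(2,6,0,\dots,0)$, $(0,-8,0,\dots,0)$ and $(-2,6,0,\dots,0)$. They span a plane, and $2g(\chi_1)+3g(\chi_2)+2g(\chi_3)=0$.

For $W$ near $W^0$ and $s$ in a fixed neighborhood of zero, $H(s)$ is the maximum of the three corresponding affine functions. It is minimal wherever they agree. Since $W$ has full support, $\Theta$ has dimension $p-2$ with positive probability. ∎

## 3 Preliminary results

The classes of functions below are Borel-parametrized by Euclidean sets. Weak convergence is understood as in van der Vaart and Wellner (1996) (VW96). Put $\varepsilon_n=n^{-1/4}$. For $\psi\in\mathcal C$, define
$$W_n(\psi)=E_n[\psi(w)\operatorname{sgn}y],\qquad H_n(s)=\sup_{\psi\in\mathcal C}\{W_n(\psi)-s'g(\psi)\},$$
$$B_n(\psi,s)=n^{1/4}E_n\big[\psi(w)\{\operatorname{sgn}(y-w's/\sqrt n)-\operatorname{sgn}y\}\big],$$
$$r_n(w,s)=n^{3/4}\{m(w,w's/\sqrt n)-a(w)w's/\sqrt n\},$$
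$$Z_n(\psi,s)=B_n(\psi,s)-\mu[\psi\, r_n(\cdot,s)].$$
These definitions give the exact identity
$$Q_n(s):=\sup_{\psi\in\mathcal C}\sqrt n\,P_n\big[\psi\operatorname{sgn}(y-w's/\sqrt n)\big]=\sup_{\psi\in\mathcal C}\{W_n(\psi)-s'g(\psi)+\varepsilon_nZ_n(\psi,s)\}. \tag{3}$$
Let $B$ be a centered Gaussian process, independent of $W$, with
$$E\,B(\psi,s)B(\chi,t)=\mu\big[a\psi\chi\,(|w's|+|w't|-|w'(s-t)|)\big]. \tag{4}$$

**Lemma 3.1** The set $\mathcal K$ is compact. The processes $W$ and $B$ have versions that are affine in $\psi$ and continuous on $\mathcal K$ and $\mathcal K\times\mathbb R^p$. Moreover, $(W_n,B_n)\xrightarrow{d}(W,B)$, uniformly over $\psi\in\mathcal C$ and bounded $s$.

**Proof:** First restrict $\psi$ to $\mathcal S$ and $s$ to a cube centered at zero. The functions defining $W_n$ and $B_n$ take at most five values, and their level sets are Boolean combinations of a fixed number of halfspaces. They therefore form VC-subgraph classes of bounded index. Since $\operatorname{sgn}y$ is a fair sign independent of $w$, we get $W_n\xrightarrow{d}W$.

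For $B_n$ we use the central limit theorem for classes changing with $n$ (VW96, Theorem 2.11.22). Besides the uniform entropy bound, it requires an envelope with bounded second moment that satisfies Lindeberg's condition, asymptotic $L^2$ equicontinuity on a totally bounded index set, and convergence of covariances.

An envelope is $2n^{1/4}$ times the indicator that $y$ lies between $0$ and $w's/\sqrt n$ for some vertex $s$ of the cube. Its second moment is bounded by S1, and it is uniformly $o(\sqrt n)$. Also by S1, uniformly over $|\psi|\le2$ and $s,t$ in the cube,
$$\sqrt n\,E\big[\psi^2\{\operatorname{sgn}(y-w's/\sqrt n)-\operatorname{sgn}(y-w't/\sqrt n)\}^2\big]\to2\mu[a\psi^2|w'(s-t)|].$$
This gives equicontinuity for the product of the $L^2(\mu)$ and Euclidean metrics. The means are $O(n^{-1/4})$, so polarization gives (4). The covariances between $W_n$ and $B_n$ are also $O(n^{-1/4})$. Hence the convergence is joint and the limits are independent.

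Affine extension from $\mathcal S$ to $\mathcal C$ preserves supremum norms, so the convergence extends to $\mathcal C$. A tight Gaussian process has a totally bounded index set and uniformly continuous paths in its standard deviation semimetric (VW96, Example 1.5.10). This yields the compactness of $\mathcal K$ and the continuous extensions. ∎

**Lemma 3.2** Almost surely, for all $s$,
$$\Big|\mathrm{RD}(s/\sqrt n;P_n)-\frac12+\frac{Q_n(s)}{2\sqrt n}\Big|\le\frac p{2n}. \tag{5}$$
Furthermore, $\sup_{\beta\in\mathcal M_n}\|\beta\|=O_p(n^{-1/2})$.

**Proof:** Any $p+1$ of the $w_i$ satisfy a nontrivial linear relation. If their residuals vanished for some $\beta$, the $y_i$ would satisfy the same relation. Given the $w_i$, this has probability zero. So at most $p$ residuals vanish.

A small perturbation of $v$ cannot increase the count in Definition 2.1, so we may assume that $v'w_i\ne0$ for all $i$. Writing $\rho=y-w'\beta$, we then have
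$$P_n(\rho\,v'w\ge0)=\tfrac12+\tfrac12P_n[\sigma_v\operatorname{sgn}\rho]+\tfrac12P_n(\rho=0).$$
Now (5) follows from the symmetry of $\mathcal S$ and Remark 2.1(III).

Take $\psi=-\sigma_\beta$ in (3). The VC property gives, uniformly in $\beta$,
$$Q_n(\sqrt n\beta)\ge\sqrt n\,\mu[|m(w,w'\beta)|]-O_p(1).$$
The integral is nondecreasing along rays and is at least $c_0\|\beta\|/2$ near zero. It is therefore at least $c\min(\|\beta\|,1)$ for some $c>0$. Comparison with $Q_n(0)=O_p(1)$ finishes the proof. ∎

We shall use Lemma 2.6 of Kim and Pollard (1990) (KP90). It states that a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer. The process need not be centered.

**Lemma 3.3** The following hold almost surely.

(i) $\min H_n=\sup\{W_n(\psi):\psi\in\mathcal C,\ g(\psi)=0\}$. The process $W$ has a unique maximizer $\psi^*$ on $\{\psi\in\mathcal K:g(\psi)=0\}$, and $W(\psi^*)=\min H$.

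(ii) For all distinct $s,t\in\Theta$, $\ \mu[a\,(\psi^*)^2\,|w'(s-t)|]>0$.

(iii) If $p=2$, then $\Theta$ is a single point.

**Proof:** (i) The convex set $g(\mathcal C)$ has support function $\mu[a|w's|]\ge c_0\|s\|$, so it contains a neighborhood of zero. For $X=W_n$ or $W$, the bounded concave function
$$u\mapsto\sup\{X(\psi):\psi\in\mathcal C,\ g(\psi)=u\}$$
has a supergradient $s$ at zero. For this $s$, $\sup_\psi\{X(\psi)-s'g(\psi)\}$ is at most the value of the function at zero. The reverse inequality holds for every $s$. For $W$, continuity lets us pass to $\mathcal K$, and KP90 gives uniqueness.

(ii) Put $d=s-t$, and suppose that $\psi^*=0$ a.e. on $\{w'd\ne0\}$. As $k\to\infty$,
$$\sigma_{v\pm kd}\to\sigma_v\mathbf I(w'd=0)\pm\sigma_d .$$
Taking convex combinations and limits shows that $\psi^*\pm\sigma_d\in\mathcal K$.

For $u\in\{s,t\}$, the midpoint $\psi^*$ of these two functions maximizes the affine function $W-u'g$. Hence so does $\psi^*+\sigma_d$, that is,
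$$W(\psi^*+\sigma_d)-u'g(\sigma_d)=\min H\qquad(u=s,t).$$
Subtraction gives $0=d'g(\sigma_d)=\mu[a|w'd|]$, contrary to $c_0>0$.

(iii) Suppose that $s\ne t$ lie in $\Theta$, with midpoint $u$. The maximizers of $W-u'g$ form a closed face of $\mathcal K$. On this face $(s-t)'g=0$, since otherwise $H(s)$ or $H(t)$ would exceed $H(u)$.

By Milman's theorem, each extreme point $\sigma$ of the face lies in the closure of $\mathcal S$. So, for some $v\ne0$, it equals $\sigma_v$ off $\{v'w=0\}$. For $p=2$ this exceptional set contains at most one design point. Since $\sigma$ maximizes $v'g$, the point $g(\sigma)$ lies on the boundary of $g(\mathcal K)$. Moreover, $\sigma$ is its only preimage: maximality of $v'g$ fixes the values off the exceptional point, and the first coordinate of $g$ fixes the remaining value.

A line through zero meets the boundary of $g(\mathcal K)$ in two opposite points. Hence the face is contained in a segment $[-\sigma,\sigma]$. As $g(\psi^*)=0$, this gives $\psi^*=0$, contrary to (ii). ∎

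## 4 Limiting distribution

By (4), Lemma 3.3(ii) and KP90, applied conditionally on $W$, the point
$$\hat s=\arg\min_{s\in\Theta}B(\psi^*,s)$$
is almost surely unique. So is
$$\hat s_r=\arg\min_{s\in\Theta}\big\{B(\psi^*,s)-\mu[\psi^*r(\cdot,s)]\big\}$$
for every continuous map $s\mapsto r(\cdot,s)\in L^1(\mu)$.

**Theorem 4.1** Assume S0 and S1.

(i) If $(\mu,a)$ has no ties, then $\sqrt n\beta_n^*$ converges in distribution to the only point of $\Theta$.

(ii) If S2 holds, then $(W_n,\sqrt n\beta_n^*)\xrightarrow{d}(W,\hat s)$, with or without ties.

(iii) More generally, let $r$ be as above. Suppose that, along a subsequence, $\mu[|r_n(\cdot,s)-r(\cdot,s)|]\to0$ uniformly for bounded $s$. Then $(W_n,\sqrt n\beta_n^*)\xrightarrow{d}(W,\hat s_r)$ along that subsequence.

**Proof:** By the almost sure representation theorem (VW96, Theorem 1.10.4), the samples can be realized so that the convergence in Lemma 3.1 holds almost surely. By (3) and S1, both $H_n$ and $Q_n$ then converge to $H$ locally uniformly. Together with Lemma 3.2 this proves (i).

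Part (ii) is the case $r=0$ of (iii). For (iii) we establish two lemmas. Put
$$\Theta_n=\{s:H_n(s)\le\min H_n+n^{-3/10}\}.$$
The tolerance $n^{-3/10}$ is $o(\varepsilon_n)$, so $H_n$ is effectively constant on $\Theta_n$ at the scale of the last term in (3).

**Lemma 4.1** The Hausdorff distance between $\Theta_n$ and $\Theta$ tends to zero in probability.

**Proof:** Fix a unit vector $d$. Let $h_n$ and $h$ be the maxima of $d's$ over $\Theta_n$ and $\Theta$. The bound (1) also holds for $H_n$, so the sets $\Theta_n$ are almost surely uniformly bounded. Locally uniform convergence gives $\limsup h_n\le h$. It suffices to prove that
$$\liminf_nP(h_n\ge t)\ge P(h>t)\qquad\text{for all }t\in\mathbb R. \tag{6}$$
Indeed, (6) and Fatou's lemma give $\liminf E\arctan h_n\ge E\arctan h$, while $E(\arctan h_n-\arctan h)_+\to0$. Hence $h_n\to h$ in probability. For uniformly bounded convex sets, convergence of the support functions on a dense set of directions implies Hausdorff convergence.

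*Step 1: the profile function.* Fix $t$, $L>0$ and $\eta>0$. Let $b(\psi)=-d'g(\psi)$, and let $g^\perp(\psi)$ be the component of $g(\psi)$ orthogonal to $d$. By the minimax theorem,
$$J(\tau):=\min_{u\perp d,\ \|u\|\le L}H(\tau d+u)=\sup_{\psi\in\mathcal C}\{W(\psi)-L\|g^\perp(\psi)\|+\tau b(\psi)\}. \tag{7}$$
Define $J_n$ in the same way from $H_n$ and $W_n$. Set $c(\psi)=-L\|g^\perp(\psi)\|+tb(\psi)$.

*Step 2: discretization.* By Carathéodory's theorem in $\mathbb R^{p+1}$, the supremum in (7) may be restricted to convex combinations of $p+2$ members of $\mathcal S$. The same is true for $J_n$.

The VC class $\mathcal S$ has an $n^{-2}$-net of polynomial size in $L^1((1+a\|w\|)\,d\mu)$. Let $T_n$ consist of the convex combinations of $p+2$ members of this net whose weights are multiples of $1/n$. Then $\log|T_n|=O(\log n)$.

For a uniformly bounded VC-type class with second moments at most $\rho^2\le1/4$, the expected supremum of $|E_n|$ is
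$$O\big(\rho\sqrt{\log(1/\rho)}+n^{-1/2}\log(1/\rho)\big)$$
(CCK14, Corollary 5.1). For the Gaussian limit, Dudley's bound gives the first term alone. Apply these bounds to differences of members of $\mathcal S$ at $L^2(\mu)$ distance $O(1/n)$. Passing to $T_n$ changes $c$ by $O(1/n)$, so
$$J(t)-\max_{T_n}(W+c)\quad\text{and}\quad J_n(t)-\max_{T_n}(W_n+c)\quad\text{are }O_p(n^{-1/2}\log n). \tag{8}$$

*Step 3: transfer from $W$ to $W_n$.* Put $\lambda=n^{0.32}$, $\delta=n^{-0.31}$ and $A=\{\psi\in T_n:b(\psi)<\delta\}$. Define
$$\pi(X)=\sum_{\psi\in A}e^{\lambda(X(\psi)+c(\psi))}\Big/\sum_{\psi\in T_n}e^{\lambda(X(\psi)+c(\psi))}.$$
The vectors $(\psi(w_i)\operatorname{sgn}y_i)_{\psi\in T_n}$ are symmetric and bounded by one. The quantities $E\sup_{\mathcal C}|W_k|$, $k\ge1$, and $E\sup_{\mathcal C}|W|$ are uniformly bounded. Lemma A.1 of the Appendix therefore gives
$$|E\pi(W_n)-E\pi(W)|=O(\lambda^3/n)\to0. \tag{9}$$

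Let $\mathcal E$ be the event that $\Theta\subset\{\|s\|\le L\}$ and $h\ge t+\eta$. On $\mathcal E$ we have $J(h)=\min H\le J(t)$. Thus every $\psi\in T_n\setminus A$ satisfies
$$W(\psi)+c(\psi)\le J(h)-(h-t)b(\psi)\le J(t)-\eta\delta .$$
Since $\lambda\delta/\log n\to\infty$, (8) shows that $\pi(W)\to1$ in probability on $\mathcal E$. By (9), $\liminf E\pi(W_n)\ge P(\mathcal E)$.

The indices at which $W_n+c$ is more than $\delta$ below its maximum have total normalized weight at most $|T_n|e^{-\lambda\delta}\to0$. Using (8) again, with probability at least $P(\mathcal E)-o(1)$ there is a $\psi$ such that
$$b(\psi)<\delta,\qquad W_n(\psi)+c(\psi)\ge J_n(t)-2\delta .$$

*Step 4: conclusion.* Inserting this $\psi$ in the formula for $J_n$ gives
$$J_n(\tau)\ge J_n(t)-(2+t-\tau)\delta\qquad\text{for all }\tau\le t .$$
Suppose that $H_n$ has a minimizer $s_n$ with $\|s_n\|\le L$. If $d's_n\ge t$, then $h_n\ge t$. Otherwise, take $\tau=d's_n$ to obtain
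$$J_n(t)\le\min H_n+(2+|t|+L)\delta\le\min H_n+n^{-3/10}$$
for large $n$. Again $h_n\ge t$. The minimizers of $H_n$ are tight, so letting $L\to\infty$ and $\eta\to0$ proves (6). ∎

To prove convergence in probability it is enough to pass to a further subsequence of an arbitrary subsequence. We may thus assume that the convergence in Lemma 4.1 is almost sure, and fix an outcome. Under (iii), $Z_n$ converges, uniformly over $\psi\in\mathcal C$ and bounded $s$, to the continuous function
$$Z(\psi,s)=B(\psi,s)-\mu[\psi\,r(\cdot,s)].$$
Put $\Psi_n(s)=(Q_n(s)-\min H_n)/\varepsilon_n$.

**Lemma 4.2** Let $s\in\Theta$.

(i) Every sequence $s_n\to s$ satisfies $\liminf\Psi_n(s_n)\ge Z(\psi^*,s)$.

(ii) Some sequence $s_n\to s$ satisfies $\limsup\Psi_n(s_n)\le Z(\psi^*,s)$.

**Proof:** Compactness of $\mathcal K$ and uniqueness of $\psi^*$ give, for any $\chi_n\in\mathcal C$,
$$g(\chi_n)\to0\ \text{ and }\ W_n(\chi_n)\to\min H\quad\Longrightarrow\quad\chi_n\to\psi^*. \tag{10}$$

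(i) By Lemma 3.3(i), choose $\psi_n\in\mathcal C$ with $g(\psi_n)=0$ and $W_n(\psi_n)\ge\min H_n-\varepsilon_n^2$. Then $\psi_n\to\psi^*$ by (10). From (3),
$$\Psi_n(s_n)\ge Z_n(\psi_n,s_n)-\varepsilon_n\to Z(\psi^*,s).$$

(ii) By Lemma 4.1, choose $u_n\in\Theta_n$ with $u_n\to s$. The minimax theorem gives
$$\begin{aligned}V_n&:=\min_{\|t\|\le\sqrt{\varepsilon_n}}\ \sup_{\psi\in\mathcal C}\{W_n(\psi)-(u_n+t)'g(\psi)+\varepsilon_nZ_n(\psi,s)\}\\&\phantom{:}=\sup_{\psi\in\mathcal C}\{W_n(\psi)-u_n'g(\psi)-\sqrt{\varepsilon_n}\|g(\psi)\|+\varepsilon_nZ_n(\psi,s)\}.\end{aligned}$$
Inserting $\psi_n$ shows that $V_n\ge\min H_n-O(\varepsilon_n)$. Let $\chi_n$ attain the last supremum to within $\varepsilon_n^2$. Since
$$W_n(\chi_n)-u_n'g(\chi_n)\le H_n(u_n)\le\min H_n+o(\varepsilon_n),$$
we get $\|g(\chi_n)\|=O(\sqrt{\varepsilon_n})$ and $W_n(\chi_n)\to\min H$. By (10), $\chi_n\to\psi^*$. Consequently
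$$V_n\le\min H_n+\varepsilon_nZ(\psi^*,s)+o(\varepsilon_n).$$
Let $t_n$ attain the minimum defining $V_n$, and put $s_n=u_n+t_n$. Then $s_n\to s$ and $\sup_\psi|Z_n(\psi,s_n)-Z_n(\psi,s)|\to0$. Hence $Q_n(s_n)=V_n+o(\varepsilon_n)$, which proves (ii). ∎

To finish, let $s_n\in\sqrt n\,\mathcal M_n$ converge to a point $s$ along some subsequence. By (5), $Q_n(s_n)\le\inf Q_n+o(\varepsilon_n)$. Since $Q_n\to H$ locally uniformly, $s\in\Theta$. Lemma 4.2(i) at $s$ and Lemma 4.2(ii) at $\hat s_r$ give $Z(\psi^*,s)\le Z(\psi^*,\hat s_r)$. Thus $s=\hat s_r$.

Together with the tightness in Lemma 3.2, this yields
$$\sup_{\beta\in\mathcal M_n}\|\sqrt n\beta-\hat s_r\|\to0\quad\text{in probability}.$$
The supremum is unchanged on passing to the closed convex hull. Theorem 4.1 follows. ∎

**Corollary 4.1** Take the design of Example 2.1, with the centroid at $x=0$. Let the errors be independent of $x$, with a continuous distribution function $F(t)=\frac12+f_0t+o(|t|^{3/2})$, where $f_0>0$. Then, with $s(\cdot)$ as in (2),
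$$(W_n,\sqrt n\beta_n^*)\xrightarrow{d}(W,s(U)).$$
Here $U$ is independent of $W$ and has density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$. In particular, the rescaled intercept converges in distribution to
$$\frac N{f_0}\sqrt{\frac14+\frac{(U-1/2)^2}{3}},$$
where $N$ is standard normal and independent of $U$.

**Proof:** Example 2.1 shows that $\psi^*=\operatorname{sgn}(\Delta)\psi^\circ$. Given $W$, the process $B(\psi^*,s(t))-B(\psi^*,s(0))$ is, by (4), a Brownian motion on $[0,1]$ with variance rate $2f_0|\Delta|/3$. By Lévy's arcsine law, the time $U$ of its minimum has the stated density whatever the value of $W$.

The intercept of $s(U)$ is $(1-U/2)\bar M+(U/2)M_0$. Given $U$, it is centered normal with variance $f_0^{-2}\{\frac14+\frac13(U-\frac12)^2\}$. ∎

**Remarks 4.1**

(I) In Corollary 4.1 the limit is not a function of $W$. No rule that selects an optimizer from the first-order criterion alone describes the joint limit.

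(II) The Argmax theorem used in Z20 allows an error $o_p(n^{-1/2})$ in maximizing the depth. This is too generous when there are ties. By Lemma 4.2, every point of $\Theta$ is approached by fits whose depth is within $O_p(n^{-3/4})$ of the maximum.

(III) Examples 2.1 and 2.2 violate A2 of Z20. They limit extensions of that theorem and do not contradict it. We do not decide whether a design that charges no hyperplane can have ties. Theorem 4.1(ii) applies in either case.

## 5 Nonexistence of a limiting distribution

We now show that S2 cannot be weakened, even to the corresponding $O(\cdot)$ condition.

**Theorem 5.1** Let $x$ not be concentrated on a hyperplane, and let $\mu[\|w\|^{3/2}]<\infty$. The following are equivalent.

(a) The design has no ties.

(b) $\sqrt n\beta_n^*$ converges in distribution for every error law satisfying S0 and S1 with constant $a$.

If the design has ties, there are symmetric, strictly positive conditional error densities, Hölder of order $1/2$ uniformly in $w$, such that:

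1. S0 and S1 hold with $a=\sqrt{2/\pi}$, and $R(\beta)=O(\|\beta\|^{3/2})$;
2. for every choice of $\beta_n^*$ in Definition 2.1, $\sqrt n\beta_n^*$ is tight but does not converge in distribution.

If in addition $\mu$ has finite support, the errors can be taken independent of $w$.

**Proof:** Theorem 4.1(i) shows that (a) implies (b). Assume that there are ties, and put $a=\sqrt{2/\pi}$. We first find a drift $r$ that pulls $\hat s_r$ into thin slabs which $\hat s$ rarely visits. We then switch this drift on and off as $n$ grows. "The finite case" means that $\mu$ has finite support.

*Step 1: locating the slabs.* Let $\bar\psi^*(w)$ be the limit of the $\mu$-averages of $\psi^*$ over the balls of radius $1/k$ about $w$, and let it be zero if there is no limit. By the Lebesgue–Besicovitch theorem, $\bar\psi^*=\psi^*$ a.e.

Call a pair $(w_0,t_0)$ *good* for the path $W$ if the following hold:

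- $\bar\psi^*(w_0)\ne0$, and $s\mapsto w_0's$ is not constant on $\Theta$;
- $w_0's^\circ=t_0$ for some $s^\circ$ in the relative interior of $\Theta$;
- in the finite case, this $s^\circ$ satisfies $|w's^\circ|\ne|t_0|$ for all other support points $w$.

Almost surely on the event that $\Theta$ is not a point, the good pairs have positive measure for the product of $\mu$ and Lebesgue measure. For the first two requirements this follows from Lemma 3.3(ii).

For the third it suffices that $\Theta$ is almost surely not contained in any of the finitely many hyperplanes $\{s:(w_0\pm w)'s=0\}$. Adding $u'g$ to $W$ translates $\Theta$ by $u$, and in the finite case it preserves null events. If one hyperplane contained $\Theta$ with positive probability, so would all its translates. This is impossible, since they give uncountably many disjoint events.

Let $\mathcal V$ be the support of $\mu$ in the finite case, and let $\mathcal V=\{w_0\}$ otherwise. By Fubini's theorem, some fixed pair $(w_0,t_0)$ is good with probability $4\alpha>0$. We may also require that $t_0\ne0$ and that $|t_0|$ is not an atom of $|w'\hat s|$ for any $w\in\mathcal V$. These requirements exclude only countably many $t_0$ for each $w_0$.

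*Step 2: a drift that changes the law.* Choose $L$ such that $P(\Theta\not\subset\{\|s\|\le L\})<\alpha$. For $0<\eta<|t_0|/2$, put
$$\Gamma=\big\{s:\ \big||w's|-|t_0|\big|\le2\eta\ \text{ for some }w\in\mathcal V\big\}.$$
Choose an odd $C^\infty$ function $q$ that is supported in $\{t:||t|-|t_0||\le\eta\}$ and takes both signs on $[t_0-\eta,t_0+\eta]$. For small $\eta$,
$$P(\hat s\in\Gamma)<\alpha. \tag{11}$$

When the pair is good, we can move from $s^\circ$ along a short segment of $\Theta$ on which $w_0's$ varies. So for small $\eta$ the following event has probability greater than $3\alpha$: some $s\in\Theta$ satisfies $\bar\psi^*(w_0)q(w_0's)>0$ and, in the finite case, $q(w's)=0$ at all other support points. Fix such an $\eta$.

In the finite case put $\omega(w)=1$. Otherwise put $\omega=\mathbf I_N/\mu(N)$, where $N$ is the ball about $w_0$ of radius $1/k\le\eta/L$. Define
$$D(s)=\mu[\psi^*\,\omega\,q(w's)].$$
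In the second case $D(s)\to\bar\psi^*(w_0)q(w_0's)$ as $k\to\infty$, and we fix a large $k$. In both cases $P(\max_\Theta D>0)>3\alpha$, and $D$ vanishes on $\{\|s\|\le L\}\setminus\Gamma$.

Take $r(w,s)=\kappa\,\omega(w)q(w's)$. Then $\hat s_r$ minimizes $B(\psi^*,\cdot)-\kappa D$ on $\Theta$, so $D(\hat s_r)\to\max_\Theta D$ as $\kappa\to\infty$. For some fixed $\kappa$ we therefore have $P(\hat s_r\in\Gamma)>\alpha$. By (11), $\hat s_r$ and $\hat s$ have different laws.

*Step 3: the error law.* Let $\Phi$ be the standard normal distribution function, and let $\tau_j=2^{-2^j}$. Define
$$F(t\mid w)=\Phi(t)+\frac{\kappa\,\omega(w)}2\sum_{j\ge j_0}\tau_j^{3/2}\,q(t/\tau_j). \tag{12}$$
The summands have disjoint supports. Their derivatives $\tau_j^{1/2}q'(t/\tau_j)$ are even, tend uniformly to zero, and share one Hölder-$1/2$ constant. Since $\omega$ is bounded, for large $j_0$ formula (12) defines distribution functions with densities as described. In the finite case they do not depend on $w$.

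Also, $|m(w,t)-at|\le C|t|^{3/2}$ for all $w$ and $t$. This proves assertion 1, and Lemma 3.2 gives tightness.

With $u=w's$ and $\theta_{nj}=\sqrt n\,\tau_j$,
$$r_n(w,s)=n^{3/4}\{2\Phi(u/\sqrt n)-1-au/\sqrt n\}+\kappa\,\omega(w)\sum_{j\ge j_0}\theta_{nj}^{3/2}\,q(u/\theta_{nj}).$$
For bounded $u$, the first term tends uniformly to zero. Summands with large $\theta_{nj}$ vanish, and those with small $\theta_{nj}$ are uniformly small. At most one summand is nonzero at each $u$.

Along $n=\tau_l^{-2}$ we have $\theta_{nl}=1$, while the other $\theta_{nj}$ tend uniformly to zero or infinity. Hence $r_n\to r$. Along $n=\tau_l^{-3}$, every $\theta_{nj}$ is at least $\tau_l^{-1/2}$ or at most $\tau_l^{1/2}$. Hence $r_n\to0$.

Since $|r_n(w,s)|\le C|w's|^{3/2}$, both convergences hold in $L^1(\mu)$, uniformly for bounded $s$. By Theorem 4.1(iii), $\sqrt n\beta_n^*$ converges in distribution to $\hat s_r$ along the first subsequence and to $\hat s$ along the second. These laws differ. ∎

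**Remarks 5.1**

(I) For $p=2$, S0 and S1 alone guarantee a limiting distribution for every design, by Lemma 3.3(iii). For each $p\ge3$ this fails, by Example 2.2. It fails even for a full factorial design with symmetric errors that are independent of the covariates.

(II) For the designs of Examples 2.1 and 2.2 with independent errors, the threshold is exactly Hölder exponent $1/2$. A positive density that is Hölder of any higher order gives a limiting distribution, and one of order $1/2$ need not.

## Appendix: A Lindeberg estimate for Gibbs measures

Matching three moments in Lindeberg's method gives an error of order $\lambda^4/n$. This is of no use in Lemma 4.1, which needs $\lambda\gg n^{1/4}$. We gain a factor $\lambda^{-1}$ because two independent draws from the Gibbs measure are close to each other. That fact is proved by a symmetrized form of the integration by parts familiar from spin glass theory (Carmona and Hu, 2006).

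In this appendix $\|\cdot\|$ is the maximum norm.

**Lemma A.1** Let $T$ be a finite set, $A\subset T$ and $c\in\mathbb R^T$. Let $\xi_1,\xi_2,\dots$ be i.i.d. symmetric random vectors in $\mathbb R^T$ with $\|\xi_1\|\le1$. Let $\gamma$ be a centered Gaussian vector with the same covariance. Suppose that $E\|\gamma\|\le K$ and $E\|\xi_1+\dots+\xi_k\|\le K\sqrt k$ for all $k$. For $n\ge2$ and $0<\lambda\le\sqrt n$, put
$$\pi(X)=\sum_{j\in A}e^{\lambda(X_j+c_j)}\Big/\sum_{j\in T}e^{\lambda(X_j+c_j)}.$$
Then
$$\Big|E\pi\Big(n^{-1/2}\sum_{i\le n}\xi_i\Big)-E\pi(\gamma)\Big|\le C\lambda^3/n,$$
where $C$ depends only on $K$.

**Proof:** Constants $C$ below depend only on $K$. Let $\langle\cdot\rangle_X$ denote expectation over independent indices $j,k$, each drawn with probabilities proportional to $e^{X_j+\lambda c_j}$. For $u(j,k)\ge0$ and $z\in\mathbb R^T$,
$$e^{-4\|z\|}\langle u\rangle_X\le\langle u\rangle_{X+z}\le e^{4\|z\|}\langle u\rangle_X. \tag{13}$$

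Let $\zeta$ be either $\xi_1$ or $\gamma$, and put $\rho(j,k)=E(\zeta_j-\zeta_k)^2\le4$. Then
$$\begin{gathered}Ee^{4\|\zeta\|}\le C,\qquad E\big[e^{4\|\zeta\|}(\zeta_j-\zeta_k)^l\big]\le C\rho(j,k)\quad(l=2,4),\\ E\big[e^{-4\|\zeta\|}(\zeta_j-\zeta_k)^2\big]\ge\rho(j,k)/C.\end{gathered} \tag{14}$$
For $\xi_1$ the upper bounds follow from boundedness. For $\gamma$ they follow from the Cauchy–Schwarz inequality and the concentration bound $Ee^{8\|\gamma\|}\le e^{8K+32}$. The lower bound follows from the case $l=2$ by Cauchy–Schwarz.

Put $\epsilon=\lambda/\sqrt n\le1$. Let $\gamma_1,\dots,\gamma_n$ be independent copies of $\gamma$, independent of the $\xi_i$, and set
$$X^i=\epsilon(\xi_1+\dots+\xi_{i-1}+\gamma_{i+1}+\dots+\gamma_n).$$

*Step 1: one replacement.* The fourth derivative of $t\mapsto\langle\mathbf I(j\in A)\rangle_{X+tz}$ is the joint cumulant
$$\langle\tilde I\tilde z^4\rangle-4\langle\tilde I\tilde z\rangle\langle\tilde z^3\rangle-6\langle\tilde I\tilde z^2\rangle\langle\tilde z^2\rangle .$$
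Here $\tilde I$ and $\tilde z$ are $\mathbf I(j\in A)$ and $z_j$, centered under $\langle\cdot\rangle_{X+tz}$. The cumulant is at most $11\langle(z_j-z_k)^4\rangle_{X+tz}$ in absolute value.

The moments of $\xi_i$ and $\gamma_i$ agree through order three. Taylor's formula, (13) and (14) give
$$\big|E\langle\mathbf I(j\in A)\rangle_{X^i+\epsilon\xi_i}-E\langle\mathbf I(j\in A)\rangle_{X^i+\epsilon\gamma_i}\big|\le C\epsilon^4\,E\langle\rho\rangle_{X^i}. \tag{15}$$

*Step 2: two draws are close.* Let $\epsilon\zeta$ be one of the $n-1$ summands of $X^i$, and put $Y=X^i-\epsilon\zeta$. The vector $\zeta$ is symmetric and independent of $Y$. Therefore
$$\begin{aligned}E\langle\epsilon\zeta_j\rangle_{X^i}&=\frac\epsilon2E\big[\langle\zeta_j\rangle_{Y+\epsilon\zeta}-\langle\zeta_j\rangle_{Y-\epsilon\zeta}\big]=\frac{\epsilon^2}4\int_{-1}^1E\langle(\zeta_j-\zeta_k)^2\rangle_{Y+t\epsilon\zeta}\,dt\\&\ge\frac{\epsilon^2}CE\langle\rho\rangle_Y\ge\frac{\epsilon^2}{C^2}E\langle\rho\rangle_{X^i},\end{aligned}$$
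where both inequalities use (13) and (14). Summing over the summands,
$$\frac{(n-1)\epsilon^2}{C^2}E\langle\rho\rangle_{X^i}\le E\langle X^i_j\rangle_{X^i}\le E\|X^i\|\le2K\lambda .$$
Hence $E\langle\rho\rangle_{X^i}\le C/\lambda$. Summing (15) over $i$ gives the bound $Cn\epsilon^4/\lambda=C\lambda^3/n$. ∎

## References

Anzellotti, G. and Baldo, S. (1993). Asymptotic development by Γ-convergence. *Appl. Math. Optim.* 27, 105–123.

Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* 27, 1616–1637.

Belloni, A., Fang, E. X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 215–222.

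Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2061–2076.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 1564–1597.

He, X. and Portnoy, S. (1998). Asymptotics of the deepest line. In *Applied Statistical Science III*. Nova Science.

Imaizumi, M. and Otsu, T. (2020). Distributional approximation of M-estimators via Gaussian process maximizers. arXiv:2012.15678.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Massé, J.-C. (2002). Asymptotics for the Tukey median. *J. Multivariate Anal.* 81, 286–300.

Nolan, D. (1999). On min–max majority and deepest points. *Statist. Probab. Lett.* 43, 325–333.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94, 388–433 (with discussion).

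van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zuo, Y. (2019). Depth induced regression medians and uniqueness. arXiv:1906.10461.

Zuo, Y. (2020). Large sample properties of the regression depth induced median. *Statist. Probab. Lett.* 166. arXiv:1809.09896.
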